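\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lk}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iv}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\Wt}{\widetilde{W}}
\DeclareMathOperator{\Var}{Var}

\title{Function-free particle-based online smoothing\\ at an exact random lag: the SpliceSmooth algorithm}
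\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an exact reduction of online smoothing to filtering for path-space models with tractable transition densities. Existing stable online smoothers either truncate the past, which biases them, or use backward kernels and attach a copy of the target functional to every particle. We couple consecutive joint-smoothing distributions by splicing two independent paths at the last time at which a Metropolis test allows their pasts to be exchanged. The common past then cancels. The resulting algorithm, SpliceSmooth, has no backward sampling and no lag parameter, and one stream of weighted points serves all additive functionals. Under strong mixing and a second-moment condition on the weights, its expected time and memory per step are $O(N)$ for $N$ particles. Its mean squared error at time $n$ is then $O(n/N+n^2/N^2)$ for additive functionals with bounded terms, also when multinomial, residual or stratified resampling is triggered by the effective sample size alone. The same error bound holds for non-additive functionals with sufficiently fast fading memory. Without strong mixing, we obtain an $O(n)$ asymptotic variance under multinomial resampling, given bounded look-ahead weights and a tail bound on the lag. Both conditions are verified for a stable linear Gaussian model with bounded observations.
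\end{abstract}

\section{INTRODUCTION}

\subsection{Background}

Let $(\mathsf X_n)_{n\ge0}$ be measurable spaces with $\sigma$-finite reference measures, written $dx_n$. A \emph{path-space model} is specified by an unnormalized density $\chi$ on $\mathsf X_0$ and unnormalized transition densities $\ell_n$ on $\mathsf X_n\times\mathsf X_{n+1}$, all of which can be evaluated pointwise. Its \emph{joint-smoothing distributions} are
\begin{equation}\label{eq:phi}
\phi_{0:n}(x_{0:n})=\frac1{Z_n}\,\chi(x_0)\prod_{k=0}^{n-1}\ell_k(x_k,x_{k+1}),
\end{equation}
where $x_{s:t}=(x_s,\dots,x_t)$. The last marginal $\phi_n$ is the \emph{filter}. We write $\Lk_nf(x)=\int\ell_n(x,y)f(y)\,dy$ and assume that $Z_n$ and $\Lk_n\one(x)$ are positive and finite. A hidden Markov model (HMM) with transition density $q$ and observation likelihoods $g_n$ corresponds to $\ell_n(x,y)=q(x,y)g_{n+1}(y)$.

The smoothing problem is to compute $\phi_{0:n}h_n=\int h_n\,\phi_{0:n}$ for a sequence of path functionals. The best studied ones are \emph{additive}:
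\begin{equation}\label{eq:add}
h_n(x_{0:n})=h_0(x_0)+\sum_{k=0}^{n-1}\tilde h_k(x_k,x_{k+1}).
\end{equation}
Scores and the sufficient statistics of the EM algorithm are obtained from functionals of this form \citep{CMR}. In these applications $h_n$ is a vector, whose dimension $P$ is of the order of the number of model parameters. An algorithm is \emph{online} if it reads the data once and if its time per step and its memory are bounded in $n$, possibly in expectation.

To treat time zero like any other time, we let $\mathsf X_{-2}=\mathsf X_{-1}=\{*\}$ and set $\ell_{-2}=1$, $\ell_{-1}(*,\cdot)=\chi$, $\tilde h_{-1}(*,\cdot)=h_0$, $h_{-1}=0$ and $Z_{-1}=1$. Every path has $x_{-1}=*$, and $\phi_{0:-1}$ is the point mass at the empty path. We write $\iv st=\{s,\dots,t\}$.

\subsection{Previous work}\label{sec:prev}

A particle filter approximates $\phi_{0:n}$ by $\phi^N_{0:n}=\sum_{i=1}^NW_n^i\delta_{\xi^i_{0:n}}$, where the weights sum to one. It uses proposal densities $p_n(x,\cdot)$, which we take to be positive exactly where $\ell_n(x,\cdot)$ is, and weight functions $w_n=\ell_n/p_n$, with $0/0=0$. An update has two stages. \emph{Selection} produces ancestor indices $I^i$ and positive weights $\Wt^i$. \emph{Mutation} extends the path of ancestor $I^i$ by a draw $\xi_{n+1}^i\sim p_n(\xi_n^{I^i},\cdot)$, independently over $i$, and sets
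\[
W^i_{n+1}\propto\Wt^i\,w_n(\xi_n^{I^i},\xi_{n+1}^i).
\]
Skipping selection means taking $I^i=i$ and $\Wt^i=W_n^i$. The filter starts at time $-1$ with equal weights and skips the first selection.

The estimator $\phi^N_{0:n}h_n$, known as the \emph{poor man's smoother}, is consistent. However, selection makes the paths coalesce, and the asymptotic variance typically grows like $n^2$ \citep{PDS}. There are two established remedies.

The first is to use backward kernels. The forward-only smoother of \citet{DDS} costs $O(N^2)$ per step, and under strong mixing its mean squared error is $O(n/N+n^2/N^2)$; see also \citet{DL}. The PaRIS algorithm \citep{OW} lowers the cost by sampling from the backward kernel. \citet{DC} prove finite-sample stability for a class of such methods under multinomial resampling, including the Metropolis backward moves of \citet{BG}. Our starting point is the AdaSmooth algorithm of \citet{MOA}, which performs selection and backward sampling only occasionally. Its asymptotic variance is linear in $n$ under strong mixing, provided that the gaps between these operations are bounded. In online form, all these methods store a value of the functional with each particle, and hence $NP$ numbers, and their recursions exploit the structure \eqref{eq:add}. \citet{MOA} point out that their estimator is \emph{function-specific}, and they propose going beyond additive functionals as a problem for future work.

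The second remedy is to freeze the distant past. Fixed-lag smoothers \citep{KS,OCDM} and particle stitching \citep{DS} do so after $L$ steps, and the adaptive-lag smoother of \citet{AO} does so when a variance criterion falls below a tolerance. A fixed-lag method need not know the functional if it stores a window of $NL$ states. For a given lag or tolerance, however, these methods have a bias that does not vanish as $N\to\infty$. Under geometric forgetting the bias can be controlled by taking $L$ of order $\log N$, with a constant that depends on the usually unknown forgetting rate.

\subsection{Our contribution}

We show that neither backward sampling nor truncation is needed. The main step is an explicit coupling of $\phi_{0:n}$ and $\phi_{0:n-1}$ under which the two paths agree except over a terminal segment of random length (Theorem~\ref{thm:splice}). The coupling is exact in every model \eqref{eq:phi}, involves no intractable quantity, and is generated forward in time by another path-space model. An ordinary particle filter for that model therefore estimates $\phi_{0:n}h_n-\phi_{0:n-1}h_{n-1}$. Its genealogy degenerates as usual, but for additive functionals the old part of the genealogy cancels from the estimate.

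Under strong mixing, with second-moment conditions on the weights and the selection step, this has three consequences.
\begin{itemize}
\item The smoother is \emph{function-free}. With $O(N)$ expected time and memory per step, it emits weighted points that do not depend on the functional. Summing the terms of any additive functional with bounded terms over these points gives mean squared error $O(n/N+n^2/N^2)$. A $P$-dimensional functional thus needs memory $O(N+P)$ in place of $O(NP)$.
\item The error bound extends beyond additive functionals. Theorem~\ref{thm:main} covers arbitrary bounded path functionals, with a bound determined by the strength of their interactions. It gives the same rate when each term depends on the whole past with sufficiently fast fading memory.
\item The bound holds for every $n$ and $N$, and for multinomial, residual or stratified resampling triggered by the effective sample size (ESS) alone.
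\end{itemize}
To our knowledge, no earlier smoother combines this error rate with $O(N)$ memory independent of the functional. Compared with truncation under geometric forgetting, the gain is a logarithmic factor in memory and the removal of the lag parameter. We also obtain the same rate by post-processing two independent poor man's smoothers (Theorem~\ref{thm:trees}). Finally, for the asymptotic variance we replace strong mixing by bounded look-ahead weights and a tail condition on the lag, a quantity that the algorithm itself reports (Theorem~\ref{thm:clt}).

Several ingredients are classical. Exchanging parts of two independent configurations is the device of \citet{KM} and of disagreement percolation \citep{vdB}, and our test is the acceptance rule of a crossover move \citep{LW}. Telescoping with coupled differences goes back at least to \citet{GR}. \citet{HJS} apply it to consecutive smoothing marginals, which they couple by transport maps. \citet{DS} join paths at a fixed lag. The error decomposition in the Appendix follows \citet{DM}, and \citet{WLH} showed that control of the ESS suffices for stable filtering. The new step is the splice at the last accepted exchange, which makes the telescoping sum both exact and computable online.

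Section~\ref{sec:algo} constructs the coupling and the algorithm, Section~\ref{sec:theory} states the error bounds, Section~\ref{sec:ex} treats non-compact examples, and Section~\ref{sec:concl} concludes. The proofs for Sections~\ref{sec:theory} and~\ref{sec:ex} are in the Appendix.

\section{A SMOOTHER BASED ON SPLICING}\label{sec:algo}

\subsection{Coupling consecutive smoothing distributions}

For two paths $x$ and $x'$ that both reach time $j\ge0$, let
\begin{equation}\label{eq:A}
A_j(x,x')=1\wedge
\frac{\ell_{j-1}(x_{j-1},x'_j)\,\ell_{j-1}(x'_{j-1},x_j)}
{\ell_{j-1}(x_{j-1},x_j)\,\ell_{j-1}(x'_{j-1},x'_j)},
\end{equation}
with $A_j=1$ if the denominator vanishes. Note that $A_0=1$, and that in an HMM the observation likelihoods cancel. Given independent uniform variables $(U_j)$ on $[0,1]$, we call the \emph{cut} $j$ \emph{open} if $U_j\le A_j(x,x')$, and \emph{closed} otherwise. Let $\mathsf s_j$ be the map that exchanges $x_{0:j-1}$ with $x'_{0:j-1}$ and fixes all other coordinates.

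\begin{lemma}\label{lem:swap}
Let $X\sim\phi_{0:n}$, $X'\sim\phi_{0:n'}$ and $(U_j)$ be independent, and let $J\subset\iv0{n\wedge n'}$. For $j\in J$, let $E_j$ be the event that $j$ is the largest open cut in $J$. Then, for every bounded measurable $f$,
\[
\E[f(\mathsf s_j(X,X'))\one_{E_j}]=\E[f(X,X')\one_{E_j}].
\]
\end{lemma}

\begin{proof}
The case $j=0$ is trivial. For $j\ge1$, the law of $(X,X')$ restricted to $E_j$ has density
\[
\phi_{0:n}(x)\,\phi_{0:n'}(x')\,A_j(x,x')\prod_{i\in J,\,i>j}\{1-A_i(x,x')\}.
\]
Expand the first two factors by \eqref{eq:phi}. The factors involving only times before $j$ are permuted by $\mathsf s_j$. The two factors linking times $j-1$ and $j$, multiplied by $A_j$, give the minimum of the numerator and the denominator in \eqref{eq:A}, and $\mathsf s_j$ interchanges these two quantities. All remaining factors, including every $1-A_i$, involve only times $j$ and later. So the density is invariant under $\mathsf s_j$, which also preserves the reference measure.
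\end{proof}

Now take $n'=n-1\ge0$ and define the last open cut, the \emph{lag} and the \emph{spliced path} by
\begin{equation}\label{eq:T}
T_n=\max\{j\in\iv0{n-1}:j\text{ is open}\},\qquad
\Lambda_n=n-T_n,\qquad
X^\star=(X_{0:T_n-1},X'_{T_n:n-1}).
\end{equation}
For $n=0$ set $T_0=\Lambda_0=0$ and let $X^\star$ be empty.

\begin{theorem}[exact splicing]\label{thm:splice}
In every model \eqref{eq:phi}, the spliced path $X^\star$ has law $\phi_{0:n-1}$. Hence, for all integrable $h_n$ and $h_{n-1}$,
\begin{equation}\label{eq:incr}
\phi_{0:n}h_n-\phi_{0:n-1}h_{n-1}=\E[h_n(X)-h_{n-1}(X^\star)].
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:swap} with $J=\iv0{n-1}$ and sum over $j$. The cut $0$ is always open, so $\mathsf s_{T_n}(X,X')$ has the law of $(X,X')$. Its second component is $X^\star$.
\end{proof}

For an additive functional, all terms before the splice cancel:
\begin{equation}\label{eq:cancel}
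h_n(X)-h_{n-1}(X^\star)=\sum_{k=T_n-1}^{n-1}\tilde h_k(X_k,X_{k+1})-\sum_{k=T_n-1}^{n-2}\tilde h_k(X^\star_k,X^\star_{k+1}).
\end{equation}

\subsection{The algorithm}

Consider the \emph{doubled model} with states $\boldsymbol x_n=(x_n,x'_{n-1})$ and transition densities
\begin{equation}\label{eq:double}
\boldsymbol\ell_n(\boldsymbol x_n,\boldsymbol x_{n+1})=\ell_n(x_n,x_{n+1})\,\ell_{n-1}(x'_{n-1},x'_n),\qquad n\ge-1 .
\end{equation}
Its joint-smoothing distribution at time $n$ is $\phi_{0:n}\otimes\phi_{0:n-1}$. We run a particle filter on this model, with proposals $p_n\otimes p_{n-1}$, and give each particle born at time $n$ a fresh uniform variable $U_{n-1}$. Particle $i$ at time $n$ then determines paths $X^{n,i}$ and $X^{\star,n,i}$ and a lag $\Lambda_n^i$. Summing \eqref{eq:incr} over time leads to the SpliceSmooth estimator
\begin{equation}\label{eq:est}
S_n^N=\sum_{m=0}^n\sum_{i=1}^NW_m^i\bigl\{h_m(X^{m,i})-h_{m-1}(X^{\star,m,i})\bigr\}.
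\end{equation}

For additive functionals, \eqref{eq:cancel} shows that a particle only needs the record $(T,X_{T-1:n},X'_{T:n-1})$, where $T=T_n$. Algorithm~\ref{alg} gives the update. At time zero each particle has $T=0$ and emits $(-1,*,X_0)$ with weight $W_0^i$.

\begin{algorithm}[htb]
\caption{SpliceSmooth, from time $n$ to time $n+1$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $N$ records $(T,X_{T-1:n},X'_{T:n-1})$ with weights $(W_n^i)_{i=1}^N$
\STATE perform selection, obtaining $(I^i,\Wt^i)_{i=1}^N$
\FOR{$i=1\to N$}
\STATE copy the record of particle $I^i$
\STATE draw independently $X_{n+1}\sim p_n(X_n,\cdot)$, $X'_n\sim p_{n-1}(X'_{n-1},\cdot)$ and $U_n\sim\mathsf U[0,1]$
\STATE set $W_{n+1}^i\gets\Wt^i\,w_n(X_n,X_{n+1})\,w_{n-1}(X'_{n-1},X'_n)$
\STATE if $U_n\le A_n(X,X')$, set $T\gets n$ and keep only $X_{n-1:n+1}$ and $X'_n$
\ENDFOR
\STATE normalize $(W^i_{n+1})_{i=1}^N$
\FOR{$i=1\to N$}
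\STATE emit $(k,X_k,X_{k+1})$, $k\in\iv{T-1}{n}$, with weight $W^i_{n+1}$
\STATE emit $(k,X^\star_k,X^\star_{k+1})$, $k\in\iv{T-1}{n-1}$, with weight $-W^i_{n+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The functional does not appear in Algorithm~\ref{alg}. One obtains $S_n^N$ by adding, for each emitted point $(k,x,y)$, its weight times $\tilde h_k(x,y)$ to a single accumulator. If $\tilde h_k$ depends on an observation, that observation is stored with the corresponding states. The test on line~6 needs at most four evaluations of $\ell_{n-1}$.

A second implementation handles any functional that is computed recursively, say $h_n=H_n(z_n)$ with $z_n=G_n(z_{n-1},x_n)$. Each particle carries $X_{n-1:n}$, $X'_{n-1}$, the values $z_{n-1}$ and $z_n$ along $X$, and the value $z^\star_{n-1}$ along $X^\star$. By \eqref{eq:T}, the last of these is updated by
\begin{equation}\label{eq:rec}
z^\star_n=\begin{cases}G_n(z_{n-1},X'_n)&\text{if the cut $n$ is open},\\ G_n(z^\star_{n-1},X'_n)&\text{otherwise}.\end{cases}
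\end{equation}
This version is function-specific, but it needs no additivity, and each particle holds a fixed number of variables.

\section{THEORETICAL RESULTS}\label{sec:theory}

We allow functionals with values in a separable Hilbert space with norm $|\cdot|$, and write them as
\begin{equation}\label{eq:inter}
h_n(x_{0:n})=\sum_{0\le s\le t\le n}u_{s,t}(x_{s:t}),
\end{equation}
with bounded measurable $u_{s,t}$. Every sequence of bounded functionals has such a representation, since one may take $u_{0,t}=h_t-h_{t-1}$. The estimator does not depend on the representation chosen. For given $n$, the \emph{interaction strength} at time $k\in\iv0n$ is
\[
\kappa_k=\sum_{s\le k\le t\le n}\nrm{u_{s,t}}_\infty,
\qquad\text{and we set}\qquad
\nrm\kappa_1=\sum_{k=0}^n\kappa_k,\quad\nrm\kappa_2=\Bigl(\sum_{k=0}^n\kappa_k^2\Bigr)^{1/2}.
\]
For a random vector $Y$, let $\nrm Y_{L^2}=(\E|Y|^2)^{1/2}$.

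\subsection{Finite-sample bounds under strong mixing}

\begin{assumption}\label{as:sel}
The conditional law of each selection step given the past does not depend on the variables $U_j$. There is $c\ge1$ such that, under this law and for all $z\in\R^N$,
\[
\E\sum_i\Wt^iz^{I^i}=\sum_iW_n^iz^i,\qquad
\Var\sum_i\Wt^iz^{I^i}\le\frac cN\sum_iW_n^i(z^i)^2,\qquad
\E\sum_i(\Wt^i)^2\le\frac cN .
\]
\end{assumption}

Multinomial resampling satisfies this with $c=1$. So do residual and stratified resampling, which are unbiased and have conditional variance at most that of multinomial resampling \citep{DCM}. If one of these schemes is applied only when the ESS $1/\sum_i(W_n^i)^2$ is below $\alpha N$, where $\alpha\in(0,1]$, the assumption holds with $c=1/\alpha$. No bound on the time between selections is required.

\begin{assumption}\label{as:mix}
There are $\varepsilon\in(0,1)$ and $\delta\ge1$ such that, for all $n\ge-1$, $x,x'\in\mathsf X_n$ and $y\in\mathsf X_{n+1}$,
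\[
\ell_n(x,y)\ge\varepsilon\,\ell_n(x',y),\qquad
\int w_n(x,y')\,\ell_n(x,y')\,dy'\le\delta\,\{\Lk_n\one(x)\}^2 .
\]
\end{assumption}

This holds in the strongly mixing setting of \citet{MOA}, where the reference measures are probabilities, the $\ell_n$ are uniformly bounded above and below, and the weight functions are uniformly bounded.

\begin{theorem}[finite-sample stability]\label{thm:main}
Let Assumptions~\ref{as:sel} and~\ref{as:mix} hold, and put $v=2c\delta^2\varepsilon^{-8}$. For all $n\ge0$, $N\ge1$ and all functionals \eqref{eq:inter},
\[
\nrm{S_n^N-\phi_{0:n}h_n}_{L^2}\le\frac{128}{\varepsilon^8}\Bigl(\sqrt{\frac vN}\,\nrm\kappa_2+\frac vN\,\nrm\kappa_1\Bigr),
\qquad
|\E S_n^N-\phi_{0:n}h_n|\le\frac{128}{\varepsilon^8}\,\frac vN\,\nrm\kappa_1 .
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Under Assumptions~\ref{as:sel} and~\ref{as:mix} there is $C$, depending only on $c$, $\delta$ and $\varepsilon$, such that for all $n,N\ge1$,
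\begin{equation}\label{eq:rate}
\E|S_n^N-\phi_{0:n}h_n|^2\le CB^2\Bigl(\frac nN+\frac{n^2}{N^2}\Bigr)
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] The functional is additive and its terms are bounded by $B$ in norm.
\item[(ii)] $h_n=\sum_{t=0}^nf_t(x_{0:t})$, where $|f_t|\le\vartheta_0$, $|f_t(x)-f_t(x')|\le\vartheta_j$ whenever $x$ and $x'$ share their last $j\ge1$ coordinates, and $B=\sum_{j\ge0}(j+1)\vartheta_j<\infty$.
\end{enumerate}
If instead $h_n=f(x_m)\one_{\{n\ge m\}}$ with $|f|\le B$, the mean squared error is at most $CB^2/N$, uniformly in $m$ and $n$.
\end{corollary}

The constants do not depend on the dimension of the functional. Case (ii) includes sums of bounded Lipschitz functions of a bounded, uniformly contracting recursion driven by the path, such as an exponentially weighted average. These are computed online by \eqref{eq:rec}. The last assertion shows that Algorithm~\ref{alg} also estimates all the smoothing marginals at once, which is the problem of \citet{AO}, with no truncation bias.

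\begin{proposition}[cost]\label{prop:cost}
Under Assumptions~\ref{as:sel} and~\ref{as:mix}, the average lag $\bar\Lambda_n=N^{-1}\sum_i\Lambda_n^i$ satisfies
\[
\E\bar\Lambda_n\le\varepsilon^{-2},\qquad\PP(\bar\Lambda_n>t)\le2e^{-\varepsilon^2t/2}
\]
for all $n$, $N$ and $t>0$. At time $n$, Algorithm~\ref{alg} holds $2N(\bar\Lambda_n+1)$ states and emits $N(2\bar\Lambda_n+1)$ points. If selection costs $O(N)$, and draws and density evaluations cost $O(1)$, the expected time per step is $O(N\varepsilon^{-2})$.
\end{proposition}

\subsection{Splicing two ordinary particle filters}

Doubling the model replaces $\delta$ by $\delta^2$. This can be avoided if one is prepared to store genealogies. Run two independent particle filters $\phi^N$ and $\phi'^N$ on the original model. At each time $m$, draw $M$ independent pairs $(X,X')$ from $\phi^N_{0:m}\otimes\phi'^N_{0:m-1}$. For each pair, test the cuts $m-1,m-2,\dots$ with fresh uniform variables until one is open, and form $h_m(X)-h_{m-1}(X^\star)$. Let $S_n^{N,M}$ be the sum over $m\le n$ of the averages of these differences.

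\begin{theorem}\label{thm:trees}
Let Assumption~\ref{as:mix} hold, let both filters satisfy Assumption~\ref{as:sel}, and put $v_1=2c\delta\varepsilon^{-4}$. For all $n$, $N$, $M$ and all functionals \eqref{eq:inter},
\[
\nrm{S_n^{N,M}-\phi_{0:n}h_n}_{L^2}\le\frac{256}{\varepsilon^4}\Bigl(\sqrt{\frac{v_1}N}\,\nrm\kappa_2+\frac{v_1}N\nrm\kappa_1\Bigr)+\frac{8\nrm\kappa_2}{\varepsilon^2\sqrt M}.
\]
The expected number of cuts tested per step is at most $M\varepsilon^{-2}$.
\end{theorem}

With $M=N$, two poor man's smoothers are thus combined into an estimator with the rate \eqref{eq:rate}, and neither filter is modified. This variant keeps both ancestral trees, so its memory is not bounded in $n$.

\subsection{Stability without strong mixing}

The lag controls both the cost of the algorithm and the forgetting of the model. With $\Lambda_n$ as in \eqref{eq:T}, let $\tau_j=\sup_{n\ge1}\PP(\Lambda_n\ge j)$.

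\begin{assumption}\label{as:look}
\textup{(i)} There is $K$ such that, for all $0\le k\le m$ and all $(x,y)\in\mathsf X_{k-1}\times\mathsf X_k$,
\[
\frac{Z_{k-1}}{Z_m}\,w_{k-1}(x,y)\,\Lk_k\cdots\Lk_{m-1}\one(y)\le K .
\]
\textup{(ii)} $\Theta=\sum_{j\ge0}(j+1)\tau_j^{1/4}<\infty$.
\end{assumption}

The quantity in (i), which we call the \emph{look-ahead weight}, is the density of the marginal of $\phi_{0:m}$ on $x_{0:k}$ with respect to $\phi_{0:k-1}\otimes p_{k-1}$. Bounds of this type are familiar from the analysis of particle Gibbs samplers \citep{ALV}, and by themselves they imply no forgetting. Condition (ii) allows polynomial tails. Neither condition asks for a lower bound on $\ell_n$.

\begin{theorem}[asymptotic normality]\label{thm:clt}
Let Assumption~\ref{as:look} hold and use multinomial resampling at every step. For each $n$ and each real-valued functional \eqref{eq:inter}, as $N\to\infty$,
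\[
\sqrt N\,(S_n^N-\phi_{0:n}h_n)\overset{\mathcal D}{\longrightarrow}\mathsf N(0,\sigma_n^2),
\qquad\text{where}\quad\sigma_n\le12K^2\Theta^2\nrm\kappa_2 .
\]
In particular, $\sigma_n^2=O(n)$ in cases (i) and (ii) of Corollary~\ref{cor:main}. Moreover, $\bar\Lambda_n$ converges in probability to a limit that is at most $\sum_{j\ge0}\tau_j$.
\end{theorem}

\section{EXAMPLES}\label{sec:ex}

\subsection{Log-concave models and stochastic volatility}

Let the hidden chain be the stationary autoregression on $\R^d$ with $q(x,\cdot)=\mathsf N(ax,\sigma^2I)$, where $a\in(-1,1)$, and let every $g_n$ be positive and log-concave. This includes the stochastic volatility model with uncorrelated noises, for which $g_n(x)\propto\exp\{-x/2-y_n^2e^{-x}/(2b^2)\}$. Assumption~\ref{as:mix} fails unless $a=0$. Let $\sigma\zeta_n$ be the distance between the means of $x_{n-1}$ under $\phi_{0:n}$ and under $\phi_{0:n-1}$.

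\begin{proposition}\label{prop:lc}
In this model there is $\theta\in(0,1)$, depending only on $a$ and $d$, such that
\[
\PP(\Lambda_n>j)\le(2+\zeta_n^2)\,\theta^j\qquad\text{for all }n\ge1\text{ and }j\ge0 .
\]
Furthermore, Assumption~\ref{as:look}(i) implies Assumption~\ref{as:look}(ii).
\end{proposition}

The rate $\theta$ does not depend on the data, and an outlier raises the mean lag only by a term of order $\log(2+\zeta_n)$. If the data come from the model, then $\sigma\zeta_n$ is the norm of an increment of the martingale of posterior means of $x_{n-1}$. The average of $\zeta_n^2$ over the data is then at most $d/(1-a^2)$, so the average lag of the exact coupling is bounded in $n$. We do not verify Assumption~\ref{as:look}(i) for the stochastic volatility model.

\subsection{Linear Gaussian HMM}

Take $d=1$ and $g_n(x)\propto\exp\{-(y_n-bx)^2/(2\sigma_V^2)\}$, with $b\ne0$. Use the dynamics of the hidden chain as the proposal.

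\begin{corollary}\label{cor:lg}
If $\sup_n|y_n|<\infty$, then Assumption~\ref{as:look} holds, and Theorem~\ref{thm:clt} applies.
\end{corollary}

\section{CONCLUSIONS}\label{sec:concl}

Splicing at the last open cut writes each increment of a smoothed additive functional as an expectation over a recent segment of a doubled model. Under strong mixing, a particle filter for that model attains the error rate of the backward smoothers, with expected time and memory that are linear in $N$ and do not involve the functional. The same construction covers non-additive functionals with fading memory.

The method has limitations. The emitted weights are signed, so an estimated probability may fall outside $[0,1]$. The bias bound of order $n/N$, shared with the backward smoothers, remains. When the transition densities are very concentrated, cuts open rarely and the lag is long. Our constants are crude, and we have made no numerical comparison with existing algorithms. Finite-sample bounds without strong mixing, and the analysis of recursive parameter estimation driven by SpliceSmooth, are left open.

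\appendix
\section*{APPENDIX}

\section{Notation and error decomposition}\label{app:dec}

In this appendix and the next we consider an arbitrary path-space model and the particle filter of Section~\ref{sec:prev}. Each particle receives at birth an independent uniform \emph{mark}. Marks are inherited along with the path, and selection and mutation never read them. Let $\pi_m$ be the law of a path from $\phi_{0:m}$ together with independent uniform marks $V_{0:m}$. Let $\pi^N_m$ be its particle approximation, and let $\xi^i_{0:m}$ now denote the marked paths.

Let $\F_k$ be generated by all variables up to time $k$, with $\F_{-1}$ trivial. Let $\G$ be generated by the states, ancestor indices and weights at all times. The marks are independent of $\G$, so
\begin{equation}\label{eq:neutral}
\text{given $\G$, the marks along any one lineage are independent and uniform.}
\end{equation}

Fix $m$ and a bounded function $f$ of the marked path up to time $m$. For $k\in\iv{-1}m$, let $\beta_k=\Lk_k\cdots\Lk_{m-1}\one$, with $\beta_m=1$. Under $\pi_m$ the states form a Markov chain with kernels
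\[
\mathbf K_k(x,dy)=\ell_k(x,y)\,\beta_{k+1}(y)\,dy/\beta_k(x).
\]
Let $\psi_k$ be the conditional expectation of $f$ given the marked path up to time $k$, computed with these kernels. Put
\[
\Psi_k=\frac{\pi_k^N(\beta_k\psi_k)}{\pi_k^N\beta_k},\qquad\Delta_k=\Psi_k-\Psi_{k-1}.
\]
Since $\Psi_{-1}=\pi_mf$ and $\Psi_m=\pi^N_mf$,
\begin{equation}\label{eq:tele}
\pi_m^Nf-\pi_mf=\sum_{k=0}^m\Delta_k .
\end{equation}
With $(I^i,\Wt^i)$ the selection between times $k-1$ and $k$, define
\[
R_k(g)=\frac1{\pi^N_{k-1}\beta_{k-1}}\sum_{i=1}^N\Wt^i\,w_{k-1}(\xi_{k-1}^{I^i},\xi_k^i)\,\beta_k(\xi_k^i)\,g(\xi^i_{0:k}).
\]
Integrating $\beta_k\psi_k$ against $\ell_{k-1}$ and over the new mark gives $\beta_{k-1}\psi_{k-1}$. Unbiasedness of selection therefore yields
\begin{equation}\label{eq:R}
\Psi_k=\frac{R_k(\psi_k)}{R_k(1)},\qquad
\E[R_k(\psi_k)\mid\F_{k-1}]=\Psi_{k-1},\qquad
\E[R_k(1)\mid\F_{k-1}]=1 .
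\end{equation}

\section{Sums of filtering errors}

\begin{proposition}\label{prop:sum}
Let Assumptions~\ref{as:sel} and~\ref{as:mix} hold, and put $v_1=2c\delta\varepsilon^{-4}$ and $r=1-\varepsilon^2$. Let $(f_\iota)$ be a finite family of bounded functions, where $f_\iota$ depends only on the states and marks at times $\iv{s_\iota}{m_\iota}$. Suppose that $|f_\iota|\le F_\iota$ for some function $F_\iota$ of the marks alone. Set
\[
\gamma_k=\sum_{\iota:\,m_\iota\ge k}\nrm{F_\iota}_{L^2}\,r^{(s_\iota-k)_+},\qquad
\mathcal E=\sum_\iota(\pi^N_{m_\iota}-\pi_{m_\iota})f_\iota .
\]
Then
\[
\nrm{\mathcal E}_{L^2}\le4\sqrt{\frac{v_1}N}\,\nrm\gamma_2+4\,\frac{v_1}N\,\nrm\gamma_1,
\qquad|\E\mathcal E|\le4\,\frac{v_1}N\,\nrm\gamma_1 .
\]
\end{proposition}

\begin{proof}
In Steps 1--3 we fix one member $(f,F,s,m)$ of the family and one $k\in\iv0m$.

\emph{Step 1: an envelope for $\psi_k$.}
Assumption~\ref{as:mix} gives
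\begin{equation}\label{eq:beta}
\beta_j(x)\ge\varepsilon\beta_j(x'),\qquad\mathbf K_j(x,\cdot)\ge\varepsilon^2\,\mathbf K_j(x',\cdot)\qquad\text{for all }x,x'.
\end{equation}
Hence $\mathbf K_j$ multiplies the diameter of the range of a function by at most $r$. Subtracting a constant from $f$ does not change $\Delta_k$. We claim that after subtracting a suitable constant,
\begin{equation}\label{eq:G}
|\psi_k|\le G(V_{0:k}),\qquad\text{where}\quad\nrm G_{L^2}\le2\nrm F_{L^2}\,r^{(s-k)_+}.
\end{equation}
If $k\ge s$, subtract nothing and take $G=\E[F\mid V_{0:k}]$; this works because marks and states are independent under $\pi_m$. If $k<s$, then $\psi_k=\mathbf K_k\cdots\mathbf K_{s-1}\bar\psi$, where $\bar\psi(x_s)$ is the conditional expectation of $f$ given $x_s$, and $|\bar\psi|\le\nrm F_{L^2}$. The range of $\psi_k$ thus has diameter at most $2\nrm F_{L^2}r^{s-k}$. Subtract any one of its values and take $G$ constant.

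\emph{Step 2: the variance of $R_k$.}
Let $|g|\le G(V_{0:k})$. Write $\bar G_j^2$ for the integral of $G^2$ over its last argument, with the other arguments equal to the marks of particle $j$ at time $k-1$. Put $b=\pi^N_{k-1}\beta_{k-1}$. By \eqref{eq:beta},
\[
\beta_{k-1}\le\varepsilon^{-1}b,\qquad(\sup\beta_k)\,\Lk_{k-1}\one\le\varepsilon^{-1}\beta_{k-1}\le\varepsilon^{-2}b .
\]
Given $\F_{k-1}$ and the selection, the summands of $R_k(g)$ are independent. Their total mean is $\sum_i\Wt^iz^{I^i}$ for $\F_{k-1}$-measurable vectors with $|z^j|\le\varepsilon^{-1}\bar G_j$. By the moment bound in Assumption~\ref{as:mix}, the second moment of the $i$th summand is at most $\delta\varepsilon^{-4}(\Wt^i)^2\bar G_{I^i}^2$. Apply the law of total variance, using Assumption~\ref{as:sel} on each coordinate of $z$ in an orthonormal basis. This gives
\begin{multline}\label{eq:var}
\E\bigl[\,|R_k(g)-\E[R_k(g)\mid\F_{k-1}]|^2\bigm|\F_{k-1}\bigr]\\
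\le\frac c{N\varepsilon^2}\sum_jW_{k-1}^j\bar G_j^2+\frac\delta{\varepsilon^4}\,\E\Bigl[\sum_i(\Wt^i)^2\bar G_{I^i}^2\Bigm|\F_{k-1}\Bigr].
\end{multline}
Taking $g=G=1$, we get
\begin{equation}\label{eq:var1}
\E[(R_k(1)-1)^2\mid\F_{k-1}]\le v_1/N .
\end{equation}
Now take $g=\psi_k$ and $G$ from \eqref{eq:G}. The weights and indices are $\G$-measurable, and $\E[\bar G_j^2\mid\G]=\nrm G_{L^2}^2$ by \eqref{eq:neutral}. Taking expectations in \eqref{eq:var} yields
\begin{equation}\label{eq:var2}
\nrm{R_k(\psi_k)-\Psi_{k-1}}_{L^2}^2\le\nrm G_{L^2}^2\,v_1/N .
\end{equation}

\emph{Step 3: the local error.}
By \eqref{eq:R},
\begin{equation}\label{eq:Delta}
\Delta_k=\{R_k(\psi_k)-\Psi_{k-1}\}+\Psi_k\{1-R_k(1)\}.
\end{equation}
The vector $\Psi_k$ is a convex combination of the values $\psi_k(\xi^i_{0:k})$ with $\G$-measurable coefficients. Jensen's inequality and \eqref{eq:neutral} give $\E[|\Psi_k|^2\mid\G]\le\nrm G_{L^2}^2$. Since $R_k(1)$ is $\G$-measurable, \eqref{eq:var1} and \eqref{eq:var2} imply
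\begin{equation}\label{eq:D1}
\nrm{\Delta_k}_{L^2}\le2\sqrt{v_1/N}\,\nrm G_{L^2}\le4\sqrt{v_1/N}\,\nrm F_{L^2}\,r^{(s-k)_+}.
\end{equation}
Equations \eqref{eq:R} and \eqref{eq:Delta} also give $\E[\Delta_k\mid\F_{k-1}]=\E[\Delta_k\{1-R_k(1)\}\mid\F_{k-1}]$. By the conditional Cauchy--Schwarz inequality and \eqref{eq:var1},
\begin{equation}\label{eq:D2}
\nrm{\E[\Delta_k\mid\F_{k-1}]}_{L^2}\le\sqrt{v_1/N}\,\nrm{\Delta_k}_{L^2}.
\end{equation}

\emph{Step 4: summation.}
Let $\Sigma_k$ be the sum of the $\Delta_k$ over all $\iota$ with $m_\iota\ge k$, so that $\mathcal E=\sum_k\Sigma_k$ by \eqref{eq:tele}. The variables $\Sigma_k-\E[\Sigma_k\mid\F_{k-1}]$ are orthogonal, and by \eqref{eq:D1} their $L^2$ norms are at most $4\gamma_k\sqrt{v_1/N}$. By \eqref{eq:D2}, the conditional means have $L^2$ norms at most $4\gamma_kv_1/N$. Both claims follow.
\end{proof}

\section{Proofs of the finite-sample results}\label{app:fin}

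Write $c_{s,t}=\nrm{u_{s,t}}_\infty$. We need one deterministic estimate.

\begin{lemma}\label{lem:young}
Let $(e_j)_{j\ge0}$ be nonnegative, and for $k\in\iv0n$ put
\[
\Gamma_k=\sum_{s\le t\le n}c_{s,t}\,e_{(s-k)_+}\sum_{m=k\vee t}^ne_{m-t}.
\]
Then $\nrm\Gamma_q\le\{(\sum_je_j)^2+e_0\sum_jje_j\}\nrm\kappa_q$ for $q=1,2$. If $e_j=\varrho^j$ with $\varrho\in(0,1)$, the factor in braces is at most $2(1-\varrho)^{-2}$.
\end{lemma}

\begin{proof}
Define $H(i)=e_{-i}\sum_je_j$ for $i\le0$ and $H(i)=e_0\sum_{j\ge i}e_j$ for $i>0$. If $j$ is the point of $\iv st$ nearest to $k$, the coefficient of $c_{s,t}$ in $\Gamma_k$ is at most $H(k-j)$. Hence $\Gamma_k\le\sum_jH(k-j)\kappa_j$. The sum of $H$ is the factor in braces, so Young's convolution inequality applies.
\end{proof}

At time $m$ we decompose the difference in \eqref{eq:incr} as
\[
h_m(X)-h_{m-1}(X^\star)=\sum_{s\le t\le m}f_{s,t,m},\qquad
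f_{s,t,m}=\begin{cases}u_{s,t}(X_{s:t})&\text{if }t=m,\\ u_{s,t}(X_{s:t})-u_{s,t}(X^\star_{s:t})&\text{if }t<m.\end{cases}
\]
We regard these as functions of the marked path of the doubled model, with marks $V_j=U_{j-1}$ ($V_0$ is unused). They have two properties.

First, $X^\star_{s:t}$ is determined by $X_{s:t}$, $X'_{s:t}$ and $T_m\vee s$, and $T_m\vee s$ is determined by the cuts in $\iv{s+1}{m-1}$. So $f_{s,t,m}$ depends only on $X_{s:m}$, $X'_{s:m-1}$ and $U_{s+1:m-1}$. These variables all belong to times $\iv sm$ of the doubled model.

Second, $X^\star_{s:t}=X_{s:t}$ when $T_m>t$. Therefore
\begin{equation}\label{eq:flag}
|f_{s,t,m}|\le2c_{s,t}\one_{\{\Lambda_m\ge m-t\}}.
\end{equation}
Under Assumption~\ref{as:mix} we have $A_j\ge\varepsilon^2$, so \eqref{eq:flag} implies
\begin{equation}\label{eq:env}
|f_{s,t,m}|\le F_{s,t,m}:=2c_{s,t}\prod_{j=t+1}^{m-1}\one_{\{U_j>\varepsilon^2\}},
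\qquad\nrm{F_{s,t,m}}_{L^2}\le4c_{s,t}\,\varrho^{m-t},
\end{equation}
for every $\varrho\in[1-\varepsilon^2/2,1)$. Here we used $\sqrt{1-\varepsilon^2}\le\varrho$ and $\varrho\ge1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pi_m$ refer to the marked doubled model. By Theorem~\ref{thm:splice},
\begin{equation}\label{eq:err}
S_n^N-\phi_{0:n}h_n=\sum_{s\le t\le m\le n}(\pi_m^N-\pi_m)f_{s,t,m}.
\end{equation}
The doubled model satisfies Assumption~\ref{as:mix} with constants $\varepsilon^2$ and $\delta^2$. Proposition~\ref{prop:sum} thus applies with $v$ in place of $v_1$ and with $r=1-\varepsilon^4$. Take $\varrho=1-\varepsilon^4/2\ge r$ in \eqref{eq:env} and $e_j=\varrho^j$ in Lemma~\ref{lem:young}. Then $\gamma_k\le4\Gamma_k$, so $\nrm\gamma_q\le32\varepsilon^{-8}\nrm\kappa_q$ for $q=1,2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In case (i), take $u_{0,0}=h_0$ and $u_{k,k+1}=\tilde h_k$, so that $\kappa_k\le2B$. In case (ii), fix a path $x^\circ$ and let $f_t^s(x_{s:t})=f_t(x^\circ_{0:s-1},x_{s:t})$. Put $u_{t,t}=f^t_t$, and $u_{s,t}=f_t^s-f_t^{s+1}$ for $s<t$. Then $\sum_su_{s,t}=f_t$ and $c_{s,t}\le\vartheta_{t-s}$. At most $j+1$ intervals $\iv st$ with $t-s=j$ contain $k$, so $\kappa_k\le B$. For the last assertion, take $u_{m,m}=f$, so that $\nrm\kappa_1=\nrm\kappa_2\le B$. In each case apply Theorem~\ref{thm:main}.
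\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
The event $\Lambda_n^i>j$ forces the last $j$ marks on the lineage of $i$ to exceed $\varepsilon^2$. By \eqref{eq:neutral}, given $\G$, each $\Lambda_n^i$ is stochastically dominated by a geometric variable $Y$ on $\{1,2,\dots\}$ with success probability $\varepsilon^2$. This gives the bound on the mean. By convexity,
\[
\E e^{\varepsilon^2\bar\Lambda_n/2}\le\E e^{\varepsilon^2Y/2}=\frac{\varepsilon^2}{e^{-\varepsilon^2/2}-1+\varepsilon^2}\le2,
\]
and Markov's inequality gives the tail bound. The counts are read off Algorithm~\ref{alg}. The work for particle $i$ is $O(1+\Lambda_n^{I^i})$, which has mean $O(\varepsilon^{-2})$ because $I^i$ is $\G$-measurable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Take $\varrho=1-\varepsilon^2/2$. Let $\bar f_{s,t,m}(x,x')$ be the integral of $f_{s,t,m}$ over the uniform variables. It depends only on $x_{s:m}$ and $x'_{s:m-1}$, and $|\bar f_{s,t,m}|\le4c_{s,t}\varrho^{m-t}$ by \eqref{eq:env}. By Theorem~\ref{thm:splice}, the conditional mean of the error given the two filters is
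\[
\sum_{s\le t\le m\le n}\bigl\{(\phi^N_{0:m}-\phi_{0:m})\otimes\phi'^N_{0:m-1}\bigr\}\bar f_{s,t,m}
+\sum_{s\le t<m\le n}\bigl\{\phi_{0:m}\otimes(\phi'^N_{0:m-1}-\phi_{0:m-1})\bigr\}\bar f_{s,t,m}.
\]
Terms with $t=m$ are absent from the second sum because they do not depend on $x'$. Apply Proposition~\ref{prop:sum}, for the original model and with constant envelopes, to the first sum conditionally on the second filter, and to the second sum directly. In both cases $\gamma_k\le4\Gamma_k$ with $e_j=\varrho^j$, so $\nrm\gamma_q\le32\varepsilon^{-4}\nrm\kappa_q$. This gives the first term of the bound.

Given the filters, the sampled pairs are independent, both within and across times. By \eqref{eq:env}, each difference at time $m$ has conditional $L^2$ norm at most $4\sum_{t\le m}\kappa_t\varrho^{m-t}$. By Young's inequality, the sampling error has $L^2$ norm at most $4(1-\varrho)^{-1}\nrm\kappa_2/\sqrt M$. Finally, each test succeeds with probability at least $\varepsilon^2$.
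\end{proof}

\section{Proof of Theorem~\ref{thm:clt}}

We use the marked doubled model, and \eqref{eq:tele}, \eqref{eq:R}, \eqref{eq:flag} and \eqref{eq:err}, none of which requires mixing.

\emph{Step 1: the limit law.}
Let $\eta_k$ be the law obtained by extending $\pi_{k-1}$ with one proposal step and a new mark, and define $\eta_k^N$ in the same way from $\pi^N_{k-1}$. Let $D_{k,m}$ be the density with respect to $\eta_k$ of the marginal of $\pi_m$ up to time $k$. It is a product of two look-ahead weights, or a single one if $k=0$. Since $K\ge1$, we have $D_{k,m}\le K^2$.

In particular each weight function is bounded. The law of large numbers for particle filters \citep{DM08} then gives $\pi^N_kg\to\pi_kg$ and $\eta^N_kg\to\eta_kg$ in probability for all bounded measurable $g$. Given $\F_{k-1}$, the paths $\xi^i_{0:k}$ are independent with law $\eta_k^N$. Put
\[
\mathsf G_k^N(g)=N^{-1/2}\sum_{i=1}^N\{g(\xi^i_{0:k})-\eta_k^Ng\}.
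\]
For a bounded $f$ at time $m$, \eqref{eq:R} gives $\Delta_k=R_k(\psi_k-\Psi_{k-1})/R_k(1)$, and the numerator is conditionally centred. Also $R_k(1)\to1$, $\Psi_{k-1}\to\pi_mf$ and $\pi^N_{k-1}\beta_{k-1}\to\pi_{k-1}\beta_{k-1}>0$ in probability. Hence
\[
\sqrt N\Delta_k=\mathsf G_k^N\bigl(D_{k,m}(\psi_k-\pi_mf)\bigr)+o_{\PP}(1).
\]
Let $\psi_k^{s,t,m}$ denote $\psi_k-\pi_mf$ for $f=f_{s,t,m}$. By \eqref{eq:err},
\[
\sqrt N(S_n^N-\phi_{0:n}h_n)=\sum_{k=0}^n\mathsf G_k^N(Q_k)+o_{\PP}(1),\qquad
Q_k=\sum_{s\le t\le m\le n,\ m\ge k}D_{k,m}\,\psi_k^{s,t,m}.
\]
Each $Q_k$ is bounded and satisfies $\eta_kQ_k=0$. The conditional characteristic function of $\mathsf G^N_k(Q_k)$ given $\F_{k-1}$ therefore converges in probability to that of $\mathsf N(0,\eta_k(Q_k^2))$. Conditioning successively for $k=n,\dots,0$ gives the normal limit, with $\sigma_n^2=\sum_k\eta_k(Q_k^2)$.

\emph{Step 2: the lag controls forgetting.}
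By Assumption~\ref{as:look}(i), the marginal of $\phi_{0:m}$ on $x_{0:j}$ is at most $K\phi_{0:j}$ for every $j\le m$. Let $0\le k<s\le m$, and let $X$ and $X''$ be independent with law $\phi_{0:m}$. Apply Lemma~\ref{lem:swap} with $J=\iv{k+1}{s-1}$. Restricted to the event that some cut in $J$ is open, the laws of $(X_{0:k},X_{s:m})$ and $(X''_{0:k},X_{s:m})$ coincide. The law of $(X_{0:s},X''_{0:s-1})$ is at most $K^2\phi_{0:s}\otimes\phi_{0:s-1}$, so the complementary event has probability at most
\[
K^2\,\PP(T_s\le k)\le K^2\tau_{s-k}.
\]
Thus the law of $(X_{0:k},X_{s:m})$ and the product of its two marginals differ by at most $K^2\tau_{s-k}$ on every measurable set. Under $\pi_m$ the two replicas and the marks are independent. So the corresponding distance for times $\iv0k$ and $\iv sm$ of the marked doubled path is at most $2K^2\tau_{s-k}$.

\emph{Step 3: the variance bound.}
Write $f=f_{s,t,m}$ and $\psi=\psi^{s,t,m}_k$. By \eqref{eq:flag},
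\[
\pi_m(\psi^2)\le\pi_m(f^2)\le4c_{s,t}^2\tau_{m-t}.
\]
Moreover, $\pi_m(\psi^2)$ is the covariance of $\psi$ and $f$, and $|\psi|\le4c_{s,t}$, $|f|\le2c_{s,t}$. For $k<s$, Step~2 therefore gives $\pi_m(\psi^2)\le32K^2c_{s,t}^2\tau_{s-k}$. Taking the geometric mean of these bounds, and using $\tau_0=1$, we obtain for every $k\le m$
\[
\pi_m(\psi^2)^{1/2}\le6Kc_{s,t}\,\tau_{(s-k)_+}^{1/4}\tau_{m-t}^{1/4}.
\]
Since $\eta_k(D_{k,m}^2\psi^2)\le K^2\pi_m(\psi^2)$, Minkowski's inequality yields $\eta_k(Q_k^2)^{1/2}\le6K^2\Gamma_k$ with $e_j=\tau_j^{1/4}$. Lemma~\ref{lem:young} now gives $\sigma_n\le12K^2\Theta^2\nrm\kappa_2$.

Finally, $\bar\Lambda_n\to\eta_n\Lambda_n$ in probability. For $n\ge1$ we have $\Lambda_n\le1+\Lambda_{n-1}$, so this limit is at most $1+\pi_{n-1}\Lambda_{n-1}\le\sum_{j\ge0}\tau_j$. \qed

\section{Proofs for the examples}

We use two classical facts. Marginals of log-concave functions are log-concave \citep{Pre}. A probability density that is the product of a log-concave function and a Gaussian density with covariance $\Sigma$ has covariance at most $\Sigma$ \citep{BL}.

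\begin{proof}[Proof of Proposition~\ref{prop:lc}]
Rescale so that $\sigma=1$. Let $\nu$ be the stationary density $\mathsf N(0,I/(1-a^2))$, which satisfies $\nu(x)q(x,y)=\nu(y)q(y,x)$. Writing $\phi_k=\nu\rho_k$, we get
\[
\rho_{k+1}(y)\propto g_{k+1}(y)\int q(y,x)\rho_k(x)\,dx,
\]
so every $\rho_k$ is log-concave. So is $\Lk_{n-1}\one$. Hence $X_{n-1}$ and $X'_{n-1}$ both have covariance at most $I/(1-a^2)$.

Backwards from time $n-1$, the paths $X$ and $X'$ are independent Markov chains with the same kernels. The kernel from $y$ at time $k$ to $x$ at time $k-1$ has density proportional to
\[
\phi_{k-1}(x)\,q(x,y)\propto\rho_{k-1}(x)\exp(-|x-ay|^2/2).
\]
Its covariance is at most $I$. The Jacobian of its mean with respect to $y$ is $a$ times this covariance, so the mean is $|a|$-Lipschitz. Let $D_k=X_k-X'_k$, and let $\E_k$ denote expectation given the two paths from time $k$ onwards. Then, for $k\in\iv1{n-1}$,
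\[
\E_k|D_{k-1}|^2\le a^2|D_k|^2+2d,\qquad A_k=1\wedge\exp(-a\langle D_{k-1},D_k\rangle).
\]

Put $R=4d/(1-a^2)$, $\lambda=e^{-R}/(2R)$ and $\mathcal V_k=1+\lambda|D_k|^2$. If $|D_k|^2>R$, then
\[
\E_k\mathcal V_{k-1}\le\mathcal V_k-\tfrac12\lambda(1-a^2)|D_k|^2\le\Bigl(1-\frac{(1-a^2)\lambda R}{2(1+\lambda R)}\Bigr)\mathcal V_k .
\]
If $|D_k|^2\le R$, then $\E_k|D_{k-1}|^2\le R$. Jensen's inequality gives $\E_kA_k\ge e^{-R}$, and so
\[
\E_k[(1-A_k)\mathcal V_{k-1}]\le1-e^{-R}+\lambda R\le(1-e^{-R}/2)\,\mathcal V_k .
\]
In both cases $\E_k[(1-A_k)\mathcal V_{k-1}]\le\theta\mathcal V_k$, for some $\theta<1$ depending only on $a$ and $d$. For $j<n$, iteration yields
\[
\PP(\Lambda_n>j)=\E\prod_{k=n-j}^{n-1}(1-A_k)\le\theta^j\,\E\mathcal V_{n-1}\le\theta^j\{1+\lambda(\zeta_n^2+R/2)\}\le(2+\zeta_n^2)\,\theta^j .
\]
For $j\ge n$ the probability is zero.

Under Assumption~\ref{as:look}(i), the law of $X_{n-1}$ is at most $K\phi_{n-1}$. Hence $\zeta_n^2\le\E|X_{n-1}-\E X'_{n-1}|^2\le Kd/(1-a^2)$, and $\tau_j$ decays geometrically.
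\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lg}]
By Proposition~\ref{prop:lc} it suffices to check Assumption~\ref{as:look}(i). The look-ahead weight is the ratio of the density $\mathsf N(\mu_1,s_1^2)$ of $x_k$ given $y_{0:m}$ to the density $\mathsf N(\mu_0,s_0^2)$ of $x_k$ given $y_{0:k-1}$. Its supremum is
\[
\frac{s_0}{s_1}\exp\Bigl(\frac{(\mu_1-\mu_0)^2}{2(s_0^2-s_1^2)}\Bigr).
\]
We have $\sigma^2\le s_0^2\le\sigma^2/(1-a^2)$. The observation $y_k$ adds precision $b^2/\sigma_V^2$, and the later ones together add at most $a^2/\sigma^2$. Thus $s_0/s_1$ is bounded above and $s_0^2-s_1^2$ is bounded away from zero, uniformly in $k$ and $m$.

The mean $\mu$ of $\phi_{0:m}$ solves $\Omega\mu=(b/\sigma_V^2)\,y_{0:m}$, where $\Omega$ is the tridiagonal posterior precision matrix. In each row of $\Omega$, the diagonal entry exceeds the sum of the absolute off-diagonal entries by at least $b^2/\sigma_V^2$. Considering a coordinate of $\mu$ of largest modulus shows that all coordinates are bounded by $\sup_n|y_n|/|b|$. This bounds $\mu_1$. It also bounds $\mu_0$, which is either zero or $a$ times a filter mean.
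\end{proof}

\end{document}
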